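# A Short Proof of the RIP for Compressive Sensing-Based MIMO Radars with Gaussian Waveforms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li and Petropulu established the restricted isometry property (RIP) for collocated MIMO radars with arbitrary arrays and i.i.d. complex Gaussian waveform samples. Their theorem requires a number of samples per pulse that is quadratic in the sparsity and logarithmic in the grid size, together with small correlations between distinct angles and between distinct Doppler frequencies. This paper gives a short, self-contained proof. Up to a deterministic factor, every entry of the Gram matrix is a Gaussian quadratic form whose matrix has the same singular values. One Chernoff bound therefore replaces the four probabilistic cases, the splitting of dependent sums, and the imported concentration lemmas of the original proof. The success probability is retained, and the constants in the sample and Doppler conditions are reduced.

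**Index Terms**—Collocated MIMO radar, compressive sensing, restricted isometry property, Gaussian quadratic forms.

## I. INTRODUCTION

A MIMO radar based on compressive sensing (CS) estimates a sparse target scene from an underdetermined linear system. The restricted isometry property (RIP) of the system matrix is the usual route to guarantees that hold for all sparse scenes at once. The work in [1] bounded the coherence of this matrix for virtual uniform linear arrays (ULAs). Li and Petropulu [2, Theorem 1] proved the RIP for arbitrary arrays under explicit conditions on the numbers of samples, antennas and pulses.

The proof in [2] sorts the entries of the Gram matrix into four cases. Two cases use chi-square tail bounds from [3]. The third splits a dependent sum into groups of independent terms and applies a tail bound for Gaussian products. The fourth uses [1, Lemma 11], an inner-product inequality of the kind derived in [4] from Gaussian chaos moments and Bennett's inequality. The four tails are then merged and combined with Geršgorin's theorem, following [3].

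Quadratic forms have also been used in this area. The work in [5] expresses the measurements as a linear function of the waveform samples and obtains a sample bound that is linear in the sparsity up to logarithmic factors. However, it treats virtual ULAs with periodic waveforms, and it relies on a deep bound for suprema of chaos processes. Closest in method to the present paper is [6], which bounds the Gram entries of a single-antenna chirp radar by a Hanson–Wright inequality with unspecified constants. Neither result gives the theorem of [2].

In this paper, we prove that theorem for the same Gaussian waveform model, with its explicit constants. We observe that the transmit part of every column is obtained from one white Gaussian vector through a matrix with orthonormal rows. This fact alone controls the fluctuation of every Gram entry, however the delayed waveforms overlap. The angle and Doppler conditions then enter only through a deterministic check. The one tail bound that we need is classical in substance [7]–[9], and we prove it in full from the spectral theorem and Markov's inequality.

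Section II fixes the model. Section III contains the theorem and its complete proof, and Section IV illustrates them. Section V concludes the paper.

## II. SIGNAL MODEL

We use the model of [2]. The radar has $M_t$ transmit and $M_r$ receive antennas at arbitrary positions. It sends $P$ pulses with repetition interval $T_{PRI}$ and takes $L$ samples per pulse with spacing $T_s$. The targets lie on a delay-angle-Doppler grid $\mathcal T\times\Theta\times\mathcal D$, whose $N=N_\tau N_\theta N_f$ points are denoted by $(\tau_n,\theta_n,f_n)$. The data are $\mathbf z=\Psi\mathbf s+\mathbf n$, where $\mathbf s$ is the sparse scene, $\mathbf n$ is noise, and $\Psi$ has columns

$$
\Psi_n=\mathbf v_r(\theta_n)\otimes\mathbf D(f_n)\otimes\big[\mathbf X_{\tau_n}\mathbf v_t(\theta_n)\big]. \tag{1}
$$

Here $\mathbf v_r(\theta)\in\mathbb C^{M_r}$ and $\mathbf v_t(\theta)\in\mathbb C^{M_t}$ are the steering vectors, and $\mathbf D(f)=[e^{j2\pi fT_{PRI}p}]_{p=0}^{P-1}$. All their entries have modulus one. The $L\times M_t$ matrix $\mathbf X_\tau$ has $(i,m)$ entry $x_m[(i-1)T_s+\tau]$, where $x_m$ is the $m$-th waveform.

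As in the analysis of [2], the waveform samples are i.i.d. circular complex Gaussian, $\mathcal{CN}(0,1/L)$, across antennas and distinct time instants. Matrices $\mathbf X_\tau$ with different delays may share samples.

Write $\langle\mathbf a,\mathbf b\rangle=\mathbf a^H\mathbf b$. The geometry enters through

$$
\begin{aligned}
\beta_\Theta&\triangleq\max_{\theta\ne\theta'\in\Theta}\,|\langle\mathbf v_t(\theta),\mathbf v_t(\theta')\rangle|\,|\langle\mathbf v_r(\theta),\mathbf v_r(\theta')\rangle|,\\
\beta_{\mathcal D}&\triangleq\max_{f\ne f'\in\mathcal D}\,|\langle\mathbf D(f),\mathbf D(f')\rangle|,
\end{aligned} \tag{2}
$$

where an empty maximum is zero. The normalized matrix $\tilde\Psi\triangleq\Psi/\sqrt{M_tM_rP}$ has the RIP of order $K$ with parameter $\delta_K$ if

$$
\big|\,\|\tilde\Psi\mathbf s\|_2^2-\|\mathbf s\|_2^2\,\big|\le\delta_K\|\mathbf s\|_2^2
$$

for all $\mathbf s\in\mathbb C^N$ with at most $K$ nonzero entries. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and logarithms are natural.

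## III. MAIN RESULTS

We begin with the only concentration estimate in the paper. It is an explicit Gaussian case of the Hanson–Wright inequality [7]. The computation for Hermitian matrices is the standard one found, for real variables, in [8], [9].

**Lemma 1:** Let $\mathbf g\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, and let $\mathbf B$ be a complex square matrix with $\|\mathbf B\|\le1$. Put $Z_{\mathbf B}\triangleq\mathbf g^H\mathbf B\mathbf g-\operatorname{tr}\mathbf B$. Then for every $u>0$,

$$
\Pr\big(|Z_{\mathbf B}|>\|\mathbf B\|_F\sqrt{2u}+\sqrt2\,u\big)\le4e^{-u}. \tag{3}
$$

*Proof:* First let $\mathbf H$ be Hermitian with eigenvalues $\mu_i\in[-1,1]$, and suppose that $\sigma\triangleq\|\mathbf H\|_F>0$. By unitary invariance of $\mathbf g$, the variable $Z_{\mathbf H}$ is distributed as $\sum_i\mu_i(\xi_i-1)$, where the $\xi_i$ are independent exponentials of mean one. Since $\mathbb E e^{y\xi_i}=1/(1-y)$ for $y<1$, we have for $0<\alpha<1$

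$$
\log\mathbb E e^{\alpha Z_{\mathbf H}}=\sum_i\sum_{k\ge2}\frac{(\alpha\mu_i)^k}{k}\le\frac{\sigma^2\alpha^2}{2(1-\alpha)}.
$$

For $\alpha=\sqrt{2u}/(\sigma+\sqrt{2u})$, the right side equals $\alpha(\sigma\sqrt{2u}+u)-u$. Markov's inequality, applied to $e^{\alpha Z_{\mathbf H}}$ and to $e^{\alpha Z_{-\mathbf H}}$, gives

$$
\Pr\big(|Z_{\mathbf H}|>\|\mathbf H\|_F\sqrt{2u}+u\big)\le2e^{-u}. \tag{4}
$$

This also holds trivially for $\mathbf H=\mathbf 0$.

Now let $\mathbf H_1=(\mathbf B+\mathbf B^H)/2$ and $\mathbf H_2=(\mathbf B-\mathbf B^H)/(2j)$. Both are Hermitian with spectral norm at most one, and

$$
|Z_{\mathbf B}|^2=Z_{\mathbf H_1}^2+Z_{\mathbf H_2}^2,\qquad
\|\mathbf B\|_F^2=\|\mathbf H_1\|_F^2+\|\mathbf H_2\|_F^2. \tag{5}
$$

Applying (4) to both matrices and using the triangle inequality in $\mathbb R^2$ yields (3). ∎

### A. The Gram of the Normalized $\Psi$

List each waveform sample that occurs in $\Psi$ once, and multiply by $\sqrt L$. This gives a vector $\mathbf g\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. We can write

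$$
\mathbf X_{\tau_n}\mathbf v_t(\theta_n)=\sqrt{M_t/L}\;\mathbf U_n\mathbf g,
$$

where row $i$ of $\mathbf U_n$ holds the unit vector $\mathbf v_t(\theta_n)^T/\sqrt{M_t}$ in the positions of the time instant $(i-1)T_s+\tau_n$, and zeros elsewhere. Different rows have disjoint supports, so

$$
\mathbf U_n\mathbf U_n^H=\mathbf I_L. \tag{6}
$$

By (1), the entries of $\mathbf G\triangleq\tilde\Psi^H\tilde\Psi$ factor as $G_{nl}=c_{nl}Q_{nl}$, with

$$
c_{nl}\triangleq\frac{\langle\mathbf v_r(\theta_n),\mathbf v_r(\theta_l)\rangle}{M_r}\cdot\frac{\langle\mathbf D(f_n),\mathbf D(f_l)\rangle}{P},
\qquad
Q_{nl}\triangleq\frac{\mathbf g^H\mathbf U_n^H\mathbf U_l\,\mathbf g}{L}. \tag{7}
$$

The $i$-th rows of $\mathbf U_n$ and $\mathbf U_l$ have the same support if $\tau_n=\tau_l$, and disjoint supports otherwise. Hence the mean of $Q_{nl}$ is

$$
\rho_{nl}\triangleq\frac{\operatorname{tr}(\mathbf U_n^H\mathbf U_l)}{L}
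=\begin{cases}\langle\mathbf v_t(\theta_n),\mathbf v_t(\theta_l)\rangle/M_t,&\tau_n=\tau_l,\\[2pt] 0,&\tau_n\ne\tau_l.\end{cases} \tag{8}
$$

Note that $|c_{nl}|\le1$ and $|\rho_{nl}|\le1$.

By (6), the matrix $\mathbf B=\mathbf U_n^H\mathbf U_l$ satisfies $\mathbf B^H\mathbf B=\mathbf U_l^H\mathbf U_l$, which is an orthogonal projection of rank $L$. Thus $\|\mathbf B\|=1$ and $\|\mathbf B\|_F^2=L$ *for every pair* $(n,l)$, including $n=l$. Lemma 1 gives

$$
\Pr\Big(|Q_{nl}-\rho_{nl}|>\sqrt{2u/L}+\sqrt2\,u/L\Big)\le4e^{-u}. \tag{9}
$$

### B. The RIP of the Normalized $\Psi$

**Theorem 1:** In the model of Section II, let $K\ge1$ and $\delta_K\in(0,1)$. Suppose that

$$
L\ge24\,(1+\delta_K/K)\,\delta_K^{-2}K^2\log N, \tag{10a}
$$

$$
M_tM_r\ge2\,\delta_K^{-1}K\,\beta_\Theta, \tag{10b}
$$

$$
P\ge(\delta_K^{-1}K+1/2)\,\beta_{\mathcal D}. \tag{10c}
$$

Then $\tilde\Psi$ has the RIP of order $K$ with parameter $\delta_K$, with probability greater than $1-4/N$.

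*Proof:* The claim is void for $N=1$, so let $N\ge2$. Put $t=\delta_K/K$ and $u=3\log N$. Condition (10a) reads $u/L\le t^2/(8(1+t))$. Since $\sqrt{1+t}\le1+t/2$,

$$
\sqrt{\frac{2u}{L}}+\frac{\sqrt2\,u}{L}\le\frac t2\cdot\frac{\sqrt{1+t}+t/2}{1+t}\le\frac t2 .
$$

Because $Q_{ln}=\overline{Q_{nl}}$, it suffices to apply (9) to the $N(N+1)/2$ pairs with $n\le l$. Therefore

$$
|Q_{nl}-\rho_{nl}|\le t/2\quad\text{for all } n,l, \tag{11}
$$

except with probability at most $2N(N+1)N^{-3}<4/N$.

Assume (11), and let $I_{nl}$ denote the entries of the identity matrix. If $f_n\ne f_l$, then (10c) gives

$$
|G_{nl}|\le\frac{\beta_{\mathcal D}}{P}\Big(1+\frac t2\Big)\le t .
$$

If $f_n=f_l$, then $c_{nl}\rho_{nl}-I_{nl}$ vanishes unless $\theta_n\ne\theta_l$, by (7) and (8). Hence (10b) gives

$$
|G_{nl}-I_{nl}|\le|c_{nl}\rho_{nl}-I_{nl}|+\frac t2\le\frac{\beta_\Theta}{M_tM_r}+\frac t2\le t .
$$

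All entries of $\mathbf G-\mathbf I$ thus have modulus at most $t$. For $K$-sparse $\mathbf s$, the Cauchy–Schwarz inequality now gives

$$
\big|\mathbf s^H(\mathbf G-\mathbf I)\mathbf s\big|\le t\|\mathbf s\|_1^2\le tK\|\mathbf s\|_2^2=\delta_K\|\mathbf s\|_2^2 .
$$

This is the RIP. ∎

**Remark 1:** Theorem 1 contains [2, Theorem 1]. That theorem reaches the same conclusion, with the same probability, from (10b) and the two conditions

$$
L\ge C_0\,\delta_K^{-2}K^2\log N,\qquad P\ge\sqrt2\,(\delta_K^{-1}K+1)\,\beta_{\mathcal D},
$$

where $C_0=3(4C_1+2C_2\delta_K)$, $C_1\approx2.50$ and $C_2\approx7.69$. The first implies (10a), because $C_0\approx30+46\,\delta_K$ exceeds $24(1+\delta_K)$. The second implies (10c).

**Remark 2:** The second identity in (5) is what preserves the constant of [2]. Bounding each of $\|\mathbf H_1\|_F$ and $\|\mathbf H_2\|_F$ by $\|\mathbf B\|_F$ would turn the leading constant 24 into 48, which exceeds $C_0$ for small $\delta_K$.

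### C. The Role of $\beta_{\mathcal D}$ and $\beta_\Theta$

The proof separates the waveforms from the geometry. The event (11) needs only (10a). The other two conditions concern the mean of $\mathbf G$. By (7) and (8), with the grid ordered by delay, angle and Doppler frequency,

$$
\mathbb E\,\mathbf G=\mathbf I_{N_\tau}\otimes\mathbf G_\Theta\otimes\mathbf G_{\mathcal D}.
$$

Here $\mathbf G_\Theta$ and $\mathbf G_{\mathcal D}$ are the Gram matrices of the unit vectors $\mathbf v_t(\theta)\otimes\mathbf v_r(\theta)/\sqrt{M_tM_r}$ and $\mathbf D(f)/\sqrt P$. The ratios $\beta_\Theta/(M_tM_r)$ and $\beta_{\mathcal D}/P$ are their largest off-diagonal moduli, and they do not decrease with $L$. Since (10b) is the same condition as in [2], the antenna selection scheme built on it there can be used without change.

## IV. AN EXAMPLE

Take one transmit antenna with steering coefficient 1, and two delays that differ by $T_s$. After relabeling the samples,

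$$
Q_{nl}=\frac1L\sum_{i=1}^{L}\overline{g_i}\,g_{i+1}.
$$

Consecutive terms are dependent, and the method of [2], [3] treats the even and odd terms separately. In Section III-A, this sum is the quadratic form of a shift matrix with $L$ ones. That matrix has trace 0, spectral norm 1 and Frobenius norm $\sqrt L$, so (9) applies directly.

To compare constants, take $K=3$, $\delta_K=1/2$ and $N_\tau=256$. Use a virtual ULA with $M_t=M_r=10$, half-wavelength virtual spacing, and 100 angles spaced by $0.02$ in $\sin\theta$. Use $P=16$ pulses and 16 Doppler frequencies spaced by $1/(PT_{PRI})$. Then $\beta_\Theta=\beta_{\mathcal D}=0$ and $N=409600$. Condition (10a) asks for about $1.3\times10^4$ samples per pulse, while the condition of [2] asks for about $2.5\times10^4$.

## V. CONCLUSIONS

We have proved the RIP theorem of Li and Petropulu for arbitrary arrays and i.i.d. complex Gaussian waveform samples, with smaller constants in two of its three conditions. The orthonormality relation (6) allows one elementary tail bound to cover the whole Gram matrix. As in the original theorem, the sufficient number of samples is quadratic in the sparsity.
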